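\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\onebr}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\supnorm}[1]{\|#1\|_{\infty}}

\title{A Short Proof of Optimality for the Control of Drawdowns
under Random Inspection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An insurer with a diffusion surplus may adjust a proportional reinsurance
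treaty at the arrival times of an independent renewal process. The cost is the
expected discounted number of these times at which the drawdown is strictly
larger than a given level. Dudziak and Schmidli showed that the value function
is the unique bounded solution to the dynamic programming equation, and that a
measurable minimiser exists and yields an optimal strategy. We give a short,
self-contained proof under the same assumptions. The minimiser is obtained as
the lower limit of a sequence of step functions, and a single application of
Fatou's lemma leads to its optimality. The distribution of the drawdown,
Berge's theorem and measurable selection theorems are not needed.
\end{abstract}

\medskip
\noindent Keywords: drawdown; proportional reinsurance; random observations;
Bellman equation

\medskip
\noindent Classification: MSC: Primary 93E20; secondary 90C40, 91G05

\section{Introduction}

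\subsection{Problem Formulation}

The drawdown measures how far the surplus of an insurer has fallen below its
record level. Brinker and Schmidli \cite{BS} used proportional reinsurance to
minimise the discounted time during which it is large. Dudziak and Schmidli
\cite{DS} considered an insurer who can inspect the surplus and act only at
renewal times. Their main result consists of Theorems 2.3, 2.6, 2.8 and 2.9 of
\cite{DS}: the value function solves a dynamic programming equation, the
solution is unique, the equation has a measurable minimiser, and the
corresponding feedback strategy is optimal. They derive the equation by pasting
together nearly optimal strategies. For the minimiser, they compute the density
of the drawdown, analyse it as the retention level tends to zero, apply a
selection theorem, and prove left-continuity of the value function by examining
its largest jump. In this paper we prove all four statements without any of
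these steps.

We know of no other proof written for this model. One could, however, start
from the pathwise continuity in Lemma~\ref{lem:path} below and follow the
theory of semicontinuous Markov decision processes; see \cite{Schal75,FKZ} and,
for monotone models, \cite[Section~7]{BG}. Besides a fixed point and a
verification argument, this route has five steps. One shows that the one-step
expectation is jointly lower semicontinuous, that its infimum is attained, that
the infimum is again lower semicontinuous (Berge's theorem), that the fixed
point inherits this property, and that a minimiser can be selected measurably.
We replace these five steps by one passage to the limit
(Lemma~\ref{lem:key}). That the infimum is attained and that the value function
is left-continuous then come out at the end, together with optimality.

The proof borrows several ideas. The contraction argument goes back to
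Blackwell \cite{Blackwell}, and Lemma~\ref{lem:identity} is the usual
verification calculation; versions of both appear in \cite{DS}. Accumulation
points of decision rules were used by Sch\"al \cite{Schal75}, and Fatou's lemma
with a lower limit in the state variable is familiar from average cost problems
\cite{Schal93,FKZ}. Closest to Lemma~\ref{lem:key} is \cite[Lemma~4.1]{VL},
where Vega-Amaya and Luque-V\'asquez find a policy that costs no more than the
lower semicontinuous envelope of the cost of a given policy. They deduce this
from the semicontinuity and selection results just mentioned. Our point is that
for an increasing function such a policy can be written down directly.

The model is that of \cite{DS}. Let $W$ be a standard Brownian motion and $N$
an independent ordinary renewal process with arrival times
$0=T_0<T_1<T_2<\cdots$. The interarrival times may have any distribution on
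$(0,\infty)$. The information at time $t$ is
$\cF_t=\bigcap_{t'>t}\sigma(W_s,N_s:s\le t')$. A \textit{strategy} is a process
$B_t=b_{N_t}$, where the retention level $b_k$ is $\cF_{T_k}$-measurable and
lies in $[0,1]$. We write $\cB$ for the set of strategies. Given a volatility
$\sigma>0$ and safety loadings $\theta>\eta$, the surplus, measured from its
initial value, is
\[
X^B(t)=\int_0^t\mu(B_s)\,\mathrm{d}s+\int_0^t\sigma B_s\,\mathrm{d}W_s\;,
\qquad \mu(b)=\eta-(1-b)\theta\;.
\]
If the record level initially lies $z\ge0$ above the surplus, the
\textit{drawdown} is
\begin{equation}\label{eq:drawdown}
\Delta_z^B(t)=\max\Bigl\{z,\sup_{0\le s\le t}X^B(s)\Bigr\}-X^B(t)\;.
\end{equation}
For a critical level $d>0$ and a discount rate $r>0$, the cost of $B$ and the
\textit{value function} are
\[
v^B(z)=\E\Bigl[\sum_{k=0}^\infty\e^{-rT_k}\onebr{\Delta_z^B(T_k)>d}\Bigr]\;,
\qquad v(z)=\inf_{B\in\cB}v^B(z)\;.
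\]
We call $B$ \textit{optimal} for $z$ if $v^B(z)=v(z)$. Throughout,
$\ell=\E[\e^{-rT_1}]<1$, so that $\E[\e^{-rT_k}]=\ell^k$, and ``increasing'' is
meant in the weak sense.

\begin{rem}\label{rem:feedback}
Let $\beta:[0,\infty)\to[0,1]$ be a Borel function and $z\ge0$. The variable
$\Delta_z^B(T_k)$ is $\cF_{T_k}$-measurable and depends on the strategy only
through $b_0,\ldots,b_{k-1}$. Hence the recursion $b_k=\beta(\Delta_z^B(T_k))$
defines an element of $\cB$, the \textit{feedback strategy} of $\beta$.
\end{rem}

Section~\ref{sec:first} contains the properties of the model that we use. In
Section~\ref{sec:existence} we solve the dynamic programming equation,
construct the minimiser and prove the main result, Theorem~\ref{thm:main}. The
standard regeneration property at the inspection times is verified in the
appendix.

\section{Dynamic Programming}

\subsection{First Results}\label{sec:first}

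\begin{notation}
A superscript $b\in[0,1]$ stands for the constant strategy with retention
level $b$. For a bounded Borel function $f$ on $[0,\infty)$ let
\[
\cT^bf(z)=\onebr{z>d}+\E[\e^{-rT_1}f(\Delta_z^b(T_1))]\;,\qquad
\cT f(z)=\inf_{b\in[0,1]}\cT^bf(z)\;.
\]
The Brownian motion restarted at time $t$ is
$W^{(t)}=\{W_{t+s}-W_t\}_{s\ge0}$.
\end{notation}

The distribution of the drawdown degenerates at $b=0$. On a fixed path,
however, this retention level is not special.

\begin{lemma}\label{lem:path}
On every path, $(z,b)\mapsto\Delta_z^b(T_1)$ is continuous on
$[0,\infty)\times[0,1]$ and increasing in $z$.
\end{lemma}
\begin{proof}
Monotonicity is clear from \eqref{eq:drawdown}. Since
$X^b(s)-X^{b'}(s)=(b-b')(\theta s+\sigma W_s)$, the same formula gives
\[
|\Delta_z^b(T_1)-\Delta_{z'}^{b'}(T_1)|
\le|z-z'|+2|b-b'|\sup_{0\le s\le T_1}|\theta s+\sigma W_s|\;.\qedhere
\]
\end{proof}

In particular, $(z,b)\mapsto\cT^bf(z)$ is a Borel function by Fubini's theorem.
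Like \cite{DS}, we use that the model regenerates at each inspection:
\begin{equation}\label{eq:regen}
(W^{(T_k)},\,T_{k+1}-T_k)\ \text{ is independent of $\cF_{T_k}$ and
distributed as }\ (W,T_1)\;.
\end{equation}
This allows us to compare the cost of a strategy with an arbitrary function.

\begin{lemma}\label{lem:identity}
Let $f$ be a bounded Borel function, $B\in\cB$, $z\ge0$ and
$Z_k=\Delta_z^B(T_k)$. Then
\begin{equation}\label{eq:identity}
v^B(z)-f(z)=\sum_{k=0}^\infty
\E\bigl[\e^{-rT_k}\bigl(\cT^{b_k}f(Z_k)-f(Z_k)\bigr)\bigr]\;.
\end{equation}
\end{lemma}
\begin{proof}
Let $\tau=T_{k+1}-T_k$ and $Y(s)=\mu(b_k)s+\sigma b_kW^{(T_k)}_s$, which equals
$X^B(T_k+s)-X^B(T_k)$ for $s\le\tau$. Splitting the supremum in
\eqref{eq:drawdown} at $T_k$ gives
\[
Z_{k+1}=\max\Bigl\{Z_k,\sup_{0\le s\le\tau}Y(s)\Bigr\}-Y(\tau)\;.
\]
This is the formula for $\Delta_z^b(T_1)$ with $(Z_k,b_k,W^{(T_k)},\tau)$ in
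place of $(z,b,W,T_1)$. As $Z_k$ and $b_k$ are $\cF_{T_k}$-measurable,
\eqref{eq:regen} yields
\[
\cT^{b_k}f(Z_k)=\onebr{Z_k>d}+\E[\e^{-r\tau}f(Z_{k+1})\mid\cF_{T_k}]\;.
\]
With $a_k=\E[\e^{-rT_k}f(Z_k)]$, the $k$-th term in \eqref{eq:identity} is
therefore $\E[\e^{-rT_k}\onebr{Z_k>d}]+a_{k+1}-a_k$. Summing over $k$ proves the
claim, because $a_0=f(z)$ and $|a_k|\le\ell^k\supnorm{f}\to0$.
\end{proof}

\subsection{Existence of a Solution and of an Optimal Strategy}
\label{sec:existence}

We first solve the equation $f=\cT f$ without reference to the value function.
A solution is understood to be a function for which the expectations in $\cT f$
are defined and the equation holds at every $z\ge0$.

\begin{lemma}\label{lem:fixed}
The equation $f=\cT f$ has exactly one bounded solution $u$. It is increasing
and takes values in $[0,(1-\ell)^{-1}]$.
\end{lemma}
\begin{proof}
For all $z$ and $b$ we have $|\cT^bf(z)-\cT^bg(z)|\le\ell\supnorm{f-g}$. Hence
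\begin{equation}\label{eq:contraction}
\supnorm{\cT f-\cT g}\le\ell\supnorm{f-g}\;,
\end{equation}
and there is at most one bounded solution. The increasing functions with values
in $[0,(1-\ell)^{-1}]$ are Borel and form a complete metric space under
$\supnorm{\cdot}$. Each $\cT^b$ maps this space into itself, by
Lemma~\ref{lem:path} and because $1+\ell(1-\ell)^{-1}=(1-\ell)^{-1}$. So does
$\cT$, since an infimum of increasing functions is increasing. Banach's fixed
point theorem now gives $u$.
\end{proof}

Let $u_-(z)=u(z-)$ for $z>0$ and $u_-(0)=u(0)$. Then $u_-$ is increasing and
$0\le u_-\le u$. Moreover,
\begin{equation}\label{eq:liminf}
\liminf_{n\to\infty}u(y_n)\ge u_-(y)\qquad
\text{whenever $y_n\to y$ in $[0,\infty)$}\;.
\end{equation}
Indeed, $u(y_n)\ge u(0)$ always holds, and for $0\le x<y$ we eventually have
$u(y_n)\ge u(x)$.

The next lemma is the main step. It does not ask for a minimiser for $u$, but
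only for an inequality for $u_-$.

\begin{lemma}\label{lem:key}
There is a Borel function $b^*:[0,\infty)\to[0,1]$ such that
\[
\cT^{b^*(z)}u_-(z)\le u_-(z)\;,\qquad z\ge0\;.
\]
\end{lemma}
\begin{proof}
For $n\ge1$, divide $[0,\infty)$ into the intervals
$[0,\frac1n],(\frac1n,\frac2n],(\frac2n,\frac3n],\ldots$, and let $z_n$ be the
left end point of the interval containing $z$. For each interval, choose one
retention level that comes within $1/n$ of the infimum in $u=\cT u$ at the left
end point. This defines a step function $\beta_n$ with
\begin{equation}\label{eq:near}
\onebr{z_n>d}+\E\bigl[\e^{-rT_1}u\bigl(\Delta_{z_n}^{\beta_n(z)}(T_1)\bigr)\bigr]
\le u(z_n)+\frac1n\;,\qquad z\ge0\;.
\end{equation}
Put $b^*=\liminf_{n\to\infty}\beta_n$. As a lower limit of step functions,
$b^*$ is Borel.

Fix $z$. We have $z-\frac1n\le z_n<z$ if $z>0$, and $z_n=0$ if $z=0$. In both
cases $u(z_n)\to u_-(z)$ and $\onebr{z_n>d}\to\onebr{z>d}$. Pass to a
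subsequence along which the numbers $\beta_n(z)$ converge to $b^*(z)$. By
Lemma~\ref{lem:path} and \eqref{eq:liminf}, along this subsequence and on every
path,
\[
\liminf u\bigl(\Delta_{z_n}^{\beta_n(z)}(T_1)\bigr)
\ge u_-\bigl(\Delta_z^{b^*(z)}(T_1)\bigr)\;.
\]
Since $u\ge0$, Fatou's lemma turns \eqref{eq:near} into the assertion.
\end{proof}

\begin{theorem}\label{thm:main}
In the model of Section~1 the following statements hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The value function is the unique bounded solution to
\begin{equation}\label{eq:dpe}
v(z)=\onebr{z>d}+\inf_{b\in[0,1]}\E[\e^{-rT_1}v(\Delta_z^b(T_1))]\;,
\qquad z\ge0\;.
\end{equation}
It is increasing, left-continuous and takes values in $[0,(1-\ell)^{-1}]$.
\item There is a Borel function $b^*:[0,\infty)\to[0,1]$ such that $b^*(z)$
attains the infimum in \eqref{eq:dpe} for every $z\ge0$.
\item For every such function and every $z\ge0$, the feedback strategy
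$B_t^*=b^*(\Delta_z^{B^*}(T_{N_t}))$ belongs to $\cB$ and satisfies
$v^{B^*}(z)=v(z)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $z$, and let $B^*\in\cB$ be the feedback strategy of the function $b^*$
from Lemma~\ref{lem:key}. For $f=u$ and any $B\in\cB$, all terms of the series
in \eqref{eq:identity} are non-negative, because $\cT^bu\ge\cT u=u$. For
$f=u_-$ and $B=B^*$, all terms are non-positive by Lemma~\ref{lem:key}.
Therefore
\[
u(z)\le v(z)\le v^{B^*}(z)\le u_-(z)\le u(z)\;.
\]
Thus $v=u=u_-$, and (i) follows from Lemma~\ref{lem:fixed}.
Lemma~\ref{lem:key} now reads $\cT^{b^*(z)}v(z)\le v(z)=\cT v(z)$, which is
(ii). Finally, the feedback strategy of any Borel minimiser belongs to $\cB$ by
Remark~\ref{rem:feedback}. For this strategy and $f=v$, all terms of the series
vanish. This proves (iii).
\end{proof}

The limit of $v$ at infinity is derived in \cite[Corollary~2.5]{DS} from the
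distribution of the drawdown. It also has a pathwise proof.

\begin{cor}
The value function tends to $(1-\ell)^{-1}$ as $z\to\infty$.
\end{cor}
\begin{proof}
Let $R_k=(|\eta|+|\theta|)T_k+\sigma\sum_{j<k}|W_{T_{j+1}}-W_{T_j}|$. For every
$B\in\cB$ we have $\Delta_z^B(T_k)\ge z-X^B(T_k)\ge z-R_k$, and so
\[
\E\Bigl[\sum_{k=0}^\infty\e^{-rT_k}\onebr{z-R_k>d}\Bigr]\le v(z)
\le\frac1{1-\ell}\;.
\]
By monotone convergence, the left hand side tends to
$\sum_k\ell^k=(1-\ell)^{-1}$.
\end{proof}

\begin{rem}
If $f_0$ is bounded and increasing, then so are its iterates, and
\eqref{eq:contraction} gives $\supnorm{\cT^nf_0-v}\le\ell^n\supnorm{f_0-v}$.
This is the iteration behind the numerical results of \cite{DS}. The explicit
distribution of the drawdown remains useful there for evaluating $\cT$.
\end{rem}

\begin{rem}
In spite of Lemma~\ref{lem:path}, the map $b\mapsto\cT^bf(z)$ need not be
continuous for increasing $f$. Suppose that $T_1=T$ is deterministic and that
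$z=d-(\theta-\eta)T\ge0$. Then $\Delta_z^0(T)=d$, while
$\Delta_z^b(T)\ge d-b(\theta T+\sigma W_T)$. Hence $\Prob[\Delta_z^b(T)>d]$
vanishes for $b=0$ and is at least $\Prob[\theta T+\sigma W_T<0]>0$ for every
$b>0$. The proof of \cite[Theorem~2.8]{DS} computes the size of jumps of this
kind. Only their direction matters, and Fatou's lemma supplies it.
\end{rem}

\appendix
\section*{Appendix}

Property \eqref{eq:regen} is used without proof in \cite{DS}. Since the
filtration is right-continuous and $N$ need not be a Markov process, we include
the usual discretisation argument for the strong Markov property.

\begin{proof}[Proof of \eqref{eq:regen}]
Let $\tau=T_{k+1}-T_k$ and $A\in\cF_{T_k}$. Let $g$ be bounded and continuous on
$C[0,\infty)\times(0,\infty)$, where $C[0,\infty)$ carries the topology of
locally uniform convergence. Take $h>0$ with $\Prob[T_1>h]>0$, and put
$I_j=\{(j-1)h\le T_k<jh\}$ for $j\ge1$.

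Because the upper bound on $T_k$ is strict, $A\cap I_j$ lies in
$\sigma(W_s,N_s:s\le jh)$. On $I_j\cap\{\tau>h\}$ we have
$N_s=\sum_{i=1}^k\onebr{T_i\le s}$ for all $s\le jh$. Hence there is an event
$A_j\subset I_j$ in $\sigma(T_1,\ldots,T_k,W_s:s\le jh)$ with
\[
A\cap I_j\cap\{\tau>h\}=A_j\cap\{\tau>h\}\;.
\]
The pair $(W^{(jh)},\tau)$ is independent of $A_j$ and distributed as
$(W,T_1)$. Thus
\begin{align*}
\E\bigl[g(W^{(jh)},\tau);\,A\cap I_j\cap\{\tau>h\}\bigr]
&=\Prob[A_j]\,\E[g(W,T_1);\,T_1>h]\\
&=\Prob[A\cap I_j\cap\{\tau>h\}]\,\E[g(W,T_1)\mid T_1>h]\;.
\end{align*}
Sum over $j$ and let $h\downarrow0$. Since $|jh-T_k|\le h$ on $I_j$, the paths
of $W$ are continuous and $\tau>0$, bounded convergence gives
$\E[g(W^{(T_k)},\tau);A]=\Prob[A]\,\E[g(W,T_1)]$. This is \eqref{eq:regen}.
Adding null sets to the filtration does not affect the conclusion.
\end{proof}

\begin{thebibliography}{9}

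\bibitem{BG}
N.~B\"auerle and A.~Glauner.
Markov decision processes with recursive risk measures.
arXiv:2010.07220, 2020.

\bibitem{Blackwell}
D.~Blackwell.
Discounted dynamic programming.
\textit{Ann. Math. Statist.}, 36:226--235, 1965.

\bibitem{BS}
L.~V. Brinker and H.~Schmidli.
Optimal discounted drawdowns in a diffusion approximation under proportional
reinsurance.
\textit{J. Appl. Probab.}, 59(2):527--540, 2022.

\bibitem{DS}
K.~Dudziak and H.~Schmidli.
Stochastic control of drawdowns via reinsurance under random inspection.
arXiv:2504.03319, 2025.

\bibitem{FKZ}
E.~A. Feinberg, P.~O. Kasyanov, and N.~V. Zadoianchuk.
Average cost Markov decision processes with weakly continuous transition
probabilities.
\textit{Math. Oper. Res.}, 37:591--607, 2012.

\bibitem{Schal75}
M.~Sch\"al.
Conditions for optimality in dynamic programming and for the limit of $n$-stage
optimal policies to be optimal.
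\textit{Z. Wahrsch. Verw. Gebiete}, 32:179--196, 1975.

\bibitem{Schal93}
M.~Sch\"al.
Average optimality in dynamic programming with general state space.
\textit{Math. Oper. Res.}, 18:163--172, 1993.

\bibitem{VL}
\'O.~Vega-Amaya and F.~Luque-V\'asquez.
A note on the policy iteration algorithm for discounted Markov decision
processes for a class of semicontinuous models.
arXiv:2307.07038, 2023.

\end{thebibliography}
\end{document}
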